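# Convergence and veto-ratifiability of ε-greedy frequencies

Claude

*Autonomous unpublished manuscript*

## Setup

The note *Relation to ratifiability* [1] studies learners who follow empirical mean rewards in Newcomblike problems. It shows that if their strategies converge, the limit is ratifiable. Often the strategies do not converge. The note suggests that action frequencies usually converge anyway, and asks whether they obey some form of ratifiability.

This paper answers both questions for ε-greedy learners with vanishing exploration, in problems where each run presents every observation once and pays a single reward. With several observations, I also assume slowly decaying exploration and a noise condition.

- In generic problems, the frequencies converge almost surely to a pure strategy (Theorem 1).
- The limit need not be ratifiable. It satisfies a weaker condition: no change recommended by causal reasoning would still pay if the environment anticipated it (Theorem 6).
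- In generic problems with noisy win/lose rewards, this condition describes the possible limits exactly (Corollary 8). In particular, the learner can one-box with frequency one.
- Genericity cannot be dropped. The frequencies almost surely diverge in loss-averse rock-paper-scissors, as conjectured in [2] (Theorem 9).

There is a set $O$ of $m\ge1$ observations and a set $A$ of $n\ge2$ actions. A *strategy* $p$ assigns a distribution on $A$ to each observation. A *plan* $g:O\to A$ is a pure strategy.

In a run, the agent submits $p$. Its actions at the $m$ observations are drawn independently and form a plan $a$. It receives a reward in $[0,1]$ whose law depends only on $(a,p)$ and whose mean $u(a,p)$ is continuous in $p$. The dependence on $p$ represents a predictor. For a plan $g$, put
$$v(g)=u(g,g),\qquad U(b,o,g)=u(g[o\mapsto b],g).$$
Thus $v(g)$ is the value of being predicted to follow $g$ and following it, and $U(b,o,g)$ is the value of an unpredicted switch to $b$ at $o$.

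The problem is run in rounds $t=0,1,\dots$, with strategies $P_t$, played plans $a_t$ and rewards $R_t$. Let $N_t(o,b)$ count the earlier rounds with $a_s(o)=b$, and let $Q_t(o,b)$ be their mean reward. While the count is zero, $Q_t(o,b)\in[0,1]$ is arbitrary.

The *leader* $g_t(o)$ maximizes $Q_t(o,\cdot)$, with ties broken in a fixed order, and $V_t(o)$ is the maximum. Independently at each observation, the agent draws a uniform action with probability $\varepsilon_t$ and otherwise plays the leader. A round is *exploratory* if some uniform draw is made. Except in the last section,
$$1\ge\varepsilon_t\downarrow0,\qquad E_t:=\sum_{s<t}\varepsilon_s\to\infty .$$

**Assumption A.** Either $m=1$, or both of the following hold.

- (A1) $\varepsilon_{2t}/\varepsilon_t\to1$. An example is $\varepsilon_t=1/\log(t+3)$.
- (A2) For some $c_0>0$, $\Pr(R\ge v(a)\mid a,p)\ge c_0$ for all $a,p$.

By standard properties of slowly varying sequences, (A1) gives $\varepsilon_t=t^{-o(1)}$ and $E_t\sim t\varepsilon_t$. A problem is *noisy win/lose* if rewards lie in $\{0,1\}$ and $0<u<1$. Such problems satisfy (A2).

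The *frequencies converge to the plan* $g$ if the rounds with $a_t=g$ have density one.

## Definitions of veto-ratifiability

A *departure* of a plan $h$ from $g$ is a pair $(o,h(o))$ with $h(o)\ne g(o)$.

- A pair $(o,b)$ is *tempting* under $g$ if $U(b,o,g)\ge v(g)$, and *strictly tempting* if the inequality is strict.
- A plan $g$ is *weakly veto-ratifiable* if $v(h)\le v(g)$ for every $h$ whose departures from $g$ are all strictly tempting.
- A plan $g$ is *strongly veto-ratifiable* if $v(h)<v(g)$ for every $h\neq g$ whose departures from $g$ are all tempting.
- A problem is *generic* if $v$ is injective and $U(b,o,g)\ne v(g)$ whenever $b\ne g(o)$. The weak and strong notions then coincide.

Ratifiability, an idea due to Jeffrey [3], rejects a plan as soon as some departure is strictly tempting. Here the causal values $U$ only propose changes, and the values $v$ can veto them. Without a predictor, the weak notion is pure Nash equilibrium in the team games studied by Claus and Boutilier [4]. With a predictor, vetoed actions keep regaining the lead, so the leader need never settle.

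The closest earlier work is by Bell, Linsefors, Oesterheld and Skalse [2]. They prove ratifiability of limit policies in Newcomblike decision processes. For asymptotically greedy agents with one observation, they also show that limit frequencies, if they exist, are supported on actions with equal $v$. That result does not give convergence and places no restriction on pure limits.

Krueger, Maharaj and Leike [5] observed experimentally that nearly tied Q-values can sustain cooperation with one's past self. Related effects between competing learners are studied in [6] and [7]. Satpathy [8] treats sample averages under fixed-temperature softmax, where frequencies can cycle robustly. The fluid-limit method below comes from queueing theory [9], and [6] also uses fluid approximations of ε-greedy learning.

## Results

**Theorem 1** (Convergence of frequencies)**.** *Under Assumption A, almost surely there is a value $L$ of $v$ such that the average reward converges to $L$ and the rounds with $v(a_t)\ne L$ have density zero. If $v$ is injective, the frequencies converge almost surely to a plan.*

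The idea is that the average reward can approach its lower limit from above only if a better plan is tied for the lead. We show that the learner finds such a plan and keeps it. This takes four lemmas.

Put $\xi_t=R_t-u(a_t,P_t)$. In a non-exploratory round, $R_t=v(g_t)+o(1)+\xi_t$. For any constant $r$,
$$N_t(o,b)\,(Q_t(o,b)-r)\ \text{ changes by }\ \mathbf 1\{a_t(o)=b\}\,(R_t-r)\ \text{ in round } t. \tag{1}$$
We also use three standard facts.

- (T1) Almost surely, a square-integrable martingale $M$ converges if its predictable quadratic variation $\langle M\rangle$ stays bounded, and is $o(\langle M\rangle_t^{2/3})$ otherwise [10, Chapter 2]. Hence the exploratory rounds before $t$ number $O(E_t)$, and $N_t(o,b)\ge(1-o(1))E_t/n$. Also, a sum of the $\xi_s$ with bounded weights, each chosen before the reward is drawn, is $o(\text{number of nonzero weights})+O(1)$. We apply this to countably many martingales only.
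- (T2) If each increment lies in an interval of length one and has conditional mean at least $d>0$, the partial sums ever fall below $-H$ with probability at most $e^{-8dH}$. This follows from Hoeffding's lemma and Ville's inequality.
- (T3) If $\sum_{i<s}d_i\le\theta s$ for all $s\le t$, then $\sum_{i<t}\varepsilon_id_i\le\theta E_t$, by summation by parts. Likewise, weighting by $\varepsilon_i$ preserves Cesàro limits.

Fix $x<y$ and $\delta\in(0,1]$. Call a plan *good* if $v\ge y$ and *bad* if $v\le x$. Given $\rho>0$ and $K\ge0$, round $t$ is an *opportunity* if there is a good plan $h$ such that:

- (a) $x+\delta\le V_t(o)\le y-\delta$ for all $o$;
- (b) $N_t(o,h(o))\,(V_t(o)-Q_t(o,h(o)))\le K$ for all $o$;
- (c) every plan agreeing with $h$ on $F_t=\{o:N_t(o,h(o))\le\rho t\}$ is good or bad;
- (d) $N_t(o,b)\ge t\varepsilon_t/(2n)$ for all $o,b$.

Almost surely, (d) holds for all large $t$. Write $\pi_t=c_0(\varepsilon_t/(2n))^m$.

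**Lemma 2** (Lock-in)**.** *Assume (A1) and (A2). There are $\rho,c\in(0,1)$, depending only on $\delta$ and the problem, with the following property. Fix $K$, put $k=\lfloor K/\delta\rfloor+1$, and let $t$ be large. Given any history that makes $t$ an opportunity, with probability at least $c\pi_t^k$,*
$$\text{for every } j\le\rho t,\text{ at least } j/2-k \text{ of the rounds } t,\dots,t+j-1\text{ have a good leader.}\tag{2}$$
*If $g_t=h$, the same holds with $k=0$.*

*Proof.* Write $\varepsilon=\varepsilon_t$. With probability at least $\pi_t^k$, the next $k$ rounds all play $h$ and pay at least $v(h)$. By (1), (a) and (b), this lifts each $Q(o,h(o))$ above $V_t(o)$ and leaves the other Q-values unchanged. So $h$ then leads. If $g_t=h$, skip this step.

Divide the remaining rounds up to $t+\rho t$ into stages. A stage starts at a time $s$ with a good leader $f$. It ends when a different good plan leads or time runs out. For a constant $H$ chosen below, put $C=4mn(H+1)$ and $\rho=\delta/(16C)$. Each stage comes with thresholds $r_o$ and a set $F\subseteq O$ such that:

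- $Q_s(o,f(o))\ge r_o\ge Q_s(o,b)$ for all $o$ and $b\ne f(o)$;
- $V_t(o)\le r_o\le V_t(o)+C(s-t)/t$, so that $x+\delta\le r_o\le y-\delta/2$;
- $N_s(o,f(o))\le\rho t+s-t$ for $o\in F$, and every plan agreeing with $f$ on $F$ is good or bad.

The first stage has $f=h$, $r_o=V_t(o)$ and $F=F_t$.

Let $X_j$ count the exploratory rounds among the first $j$ rounds of the stage. The stage *succeeds* if the following hold throughout it.

- (E1) $X_j\le2m\varepsilon j$.
- (E2) The partial sums of $R-y+\delta/8$, over non-exploratory rounds led by $f$, are nonnegative.
- (E3) For each $(o,b)$, the partial sums of $R-x-\delta/2$, over non-exploratory rounds whose leader is bad and uses $b$ at $o$, are at most $H$.

The maximal inequality for averages of independent Bernoulli$(m\varepsilon)$ variables gives (E1) probability at least $1/2$.

Now condition on all exploration draws. The terms in (E2) have conditional mean at least $\delta/16$, and each is at least $\delta/8$ with probability at least $c_0$. A fixed number of such terms builds a reserve which, by (T2), is never used up with probability at least $1/2$. So (E2) has probability at least some constant $c_1>0$. By (T2), we can choose $H$ so that (E3) fails with probability at most $c_1/2$. Thus each stage succeeds with conditional probability at least $c_1/4$.

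Consider a successful stage whose first $j$ leaders are all $f$ or bad. For $b\ne f(o)$, let $B_j(o,b)$ count the non-exploratory rounds among them in which $b$ leads at $o$. By (1) and (E3),
$$N_{s+j}(o,b)\,(Q_{s+j}(o,b)-r_o)\le X_j+H-\tfrac\delta2B_j(o,b).\tag{3}$$
We show by induction that, for a constant $C'$, all but $C'\varepsilon j$ of these rounds are non-exploratory and led by $f$, and that
$$N_{s+j}(o,f(o))\,(Q_{s+j}(o,f(o))-r_o)\ge\delta j/4\quad\text{for all }o.\tag{4}$$

If $2m\varepsilon j<1$, there has been no exploration. Then (E2) gives (4) and keeps $f$ in the lead.

Suppose $2m\varepsilon j\ge1$. At the last earlier round of the stage in which $b\neq f(o)$ led, the left side of (3) was nonnegative, by (4). Hence $B_j(o,b)\le1+2(X_j+H)/\delta=O(\varepsilon j)$, which gives $C'$. By (E2), the left side of (4) is at least $\frac{3\delta}8(1-C'\varepsilon)j-C'\varepsilon j$. This proves (4) for large $t$.

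If some $b\ne f(o)$ leads at time $s+j$, then $2m\varepsilon j\ge1$, and (3), (4) and (d) give
$$\frac{\delta j}{4N_{s+j}(o,f(o))}\le Q_{s+j}(o,b)-r_o\le\frac{2m(H+1)\varepsilon j}{N_{s+j}(o,b)}\le\frac{Cj}{t}.\tag{5}$$
The last two inequalities then hold at every observation for every action not used by $f$, whether it leads or not.

For $o\in F$, the left side of (5) is at least $\delta j/(8\rho t)=2Cj/t$, which is impossible. So the new leader agrees with $f$ on $F$ and is good or bad. The induction therefore continues until the stage ends.

Suppose it ends with a good leader $f'\ne f$. Wherever $f'(o)\ne f(o)$, (5) and $N_{s+j}\le2t$ give $N_{s+j}(o,f'(o))=O(\varepsilon t)\le\rho t$. Add these observations to $F$. Replace each $r_o$ by the maximum of $r_o$ and the values $Q_{s+j}(o,b)$ with $b\ne f'(o)$. By (5), this raises it by at most $Cj/t$. So the next stage has the required properties.

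Since $F$ grows each time, there are at most $m+1$ stages if all succeed. That happens with probability at least $c=(c_1/4)^{m+1}$, and it implies (2). □

From now on, $\rho$ is the constant of Lemma 2.

**Lemma 3.** *Assume (A1) and (A2), and fix $x,y,\delta,K$. Almost surely, for all large $T$ and all $T'\in[T,(1+\rho)T]$, the number of opportunities in $[T,T')$ is at most twice the number of rounds there with a good leader, plus $O(\sqrt T)$.*

*Proof.* Starting from $T$, begin a trial at the first opportunity. End it at the first $j$ for which the inequality in (2) fails, and begin a new trial at the next opportunity.

A trial beginning in $[T,2T]$ lasts more than $\rho T$ rounds with conditional probability at least $T^{-1/4}$, by Lemma 2 and (A1). So the probability that more than $\lceil\sqrt T\rceil$ trials begin before $(1+\rho)T$ is at most $\exp(-T^{1/4})$. By Borel–Cantelli, this happens for only finitely many $T$.

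The trials cover all opportunities. An initial segment of a trial containing $i$ rounds with a good leader has length at most $2i+2k+1$. Summing over the trials proves the lemma. □

Fix a sample path on which the consequences of (T1) hold. If $m>1$, assume also that Lemma 3 holds on it for all rational parameters. By Arzelà–Ascoli, every sequence $T\to\infty$ has a subsequence along which
$$\mu_h(\tau)=\lim T^{-1}\,\#\{t<\tau T:g_t=h\}$$
exists locally uniformly for all plans $h$. We call $\mu$ a *fluid limit*. The $\mu_h$ are nondecreasing and Lipschitz, and they sum to $\tau$. A plan *gains mass* on an interval if $\mu_h$ is not constant there. Put
$$\nu_{o,b}=\sum_{h(o)=b}\mu_h,\qquad q_{o,b}=\frac1{\nu_{o,b}}\sum_{h(o)=b}v(h)\mu_h,\qquad w_o=\max_{b:\,\nu_{o,b}>0}q_{o,b}.$$

An action $(o,b)$ is *present* when $\nu_{o,b}>0$, and *on top* when also $q_{o,b}=w_o$. For present actions, $Q_{\lfloor\tau T\rfloor}(o,b)\to q_{o,b}(\tau)$ locally uniformly. Therefore
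$$\nu_{o,b}\text{ and }q_{o,b}\text{ are constant near any time at which }(o,b)\text{ is present but not on top.}\tag{6}$$

An open interval is *quiet* if the set of present actions is constant on it. That set only grows, so finitely many points divide $(0,\infty)$ into quiet intervals.

Consider the rounds corresponding to a compact part of a quiet interval. Present actions have counts of order $T$ there. All but $o(T)$ of these rounds are *regular*, meaning non-exploratory and led by present actions.

**Lemma 4** (Takeover)**.** *Let $[\sigma,\sigma']$ lie in a quiet interval $I$. Suppose that on $[\sigma,\sigma']$ the plan $h$ gains mass and $w_o<v(h)$ for all $o$. Then from $\sigma'$ to the end of $I$, only $h$ gains mass.*

*Proof.* Call a present action $(o,b)$ with $b\ne h(o)$ a *rival*. The claim is clear if there are no rivals. Otherwise choose $\delta>0$ with $w_o\le v(h)-2\delta$ on $[\sigma,\sigma']$, and let
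$$W_t=\min_{\text{rivals }(o,b)}N_t(o,h(o))\,\big(Q_t(o,h(o))-Q_t(o,b)\big).$$
Its increments are bounded on $[\sigma T,\sigma'T]$.

In a regular round led by $h$, we have $W_t\ge0$, and each term increases by $R_t-Q_t(o,b)\ge\delta+\xi_t$. In any other regular round, $W_t\le0$. Hence $\max(W_t,0)$ increases in total by at least $\delta(\mu_h(\sigma')-\mu_h(\sigma))T-o(T)$.

So at $\sigma'$ the actions of $h$ are strictly above all rivals. While this lasts, only $h$ gains mass. Its values then rise towards $v(h)$ and the rivals' values stay fixed, so it lasts to the end of $I$. □

For an integer $K\ge1$, let $\psi$ vanish on $(-\infty,K]$ and have derivative $\min\{1,(z-K)/K\}$ for $z\ge K$. Then $\psi\ge0$ and
$$\psi(z+d)\le\psi(z)+\psi'(z)d+d^2/(2K).\tag{7}$$

**Lemma 5.** *Suppose Assumption A holds and every plan is good or bad. Let $\sigma<\sigma'$ lie in one quiet interval. Suppose that throughout $[\sigma,\sigma']$ we have $x<w_o<y$ for all $o$, and all actions of a good plan $h$ are on top. Then some good plan gains mass on $[\sigma,\sigma']$.*

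*Proof.* For $m=1$ the hypotheses are contradictory, since $q_{o,h(o)}=v(h)\ge y$. So let $m>1$, and suppose no good plan gains mass. Moving $x$ and $y$ inwards, take $x,y,\delta$ rational with $x+2\delta\le w_o\le y-2\delta$ on the interval. Shorten the interval so that $\sigma'<(1+\rho)\sigma$.

Fix $o$. For present $b\ne h(o)$, put
$$D_t(b)=N_t(o,b)\,\big(Q_t(o,b)-Q_t(o,h(o))\big),\qquad\Phi_t=\sum_b\psi(D_t(b)).$$
The increments of $D_t(b)$ are bounded on $[\sigma T,\sigma'T]$. Take $K$ larger than this bound and larger than $m/\delta$. Since $h(o)$ is on top, $\Phi_t=o(T)$ initially.

All but $o(T)$ rounds are regular with a bad leader. If $h(o)$ leads at $o$ in such a round, all $D_t(b)\le0$ and $\Phi$ remains zero. If $b\ne h(o)$ leads, only $D_t(b)$ changes, and it changes by $R_t-Q_t(o,h(o))\le-\delta+\xi_t$.

Sum (7) over the interval and use (T1). The regular rounds in which the leader $b\ne h(o)$ has $D_t(b)\ge2K$ number at most $(\sigma'-\sigma)T/(2K\delta)+o(T)$.

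Discard these rounds for every $o$, along with the irregular rounds. A fraction $1/2-o(1)$ or more remains. In the remaining rounds, condition (b) holds for $h$ with a fixed constant, because present actions have comparable counts. Conditions (a), (c) and (d) also hold. Lemma 3 now shows that good plans gain mass, a contradiction. □

*Proof of Theorem 1.* Let $\bar R_t$ be the average reward before round $t$, and let $\ell=\liminf\bar R_t$.

**1. In every fluid limit, present actions have $q_{o,b}\ge\ell$.** Fix $\ell'<\ell$. Eventually $V_t(o)\ge\bar R_t>\ell'$. From then on, $N_t(o,b)(\ell'-Q_t(o,b))$ is at most 1 just after $b$ is played as leader. Otherwise it changes only in exploratory rounds, rising by at most 1 each time. So it is at most $o(t)$, which proves the claim.

Consequently, for each $o$, the last sum in
$$Z(\tau):=\sum_h(v(h)-\ell)\mu_h(\tau)=\sum_{b\text{ present}}\nu_{o,b}(\tau)\,(q_{o,b}(\tau)-\ell)\tag{8}$$
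has nonnegative terms. Also $Z(\tau)/\tau=\lim\bar R_{\lfloor\tau T\rfloor}-\ell$.

**2. Suppose that $\limsup\bar R_t>\ell$.** Steps 2–4 derive a contradiction. Let $y$ be the least value of $v$ above $\ell$, and let $x=\ell$. Every plan is then good or bad. Choose $\gamma>0$ with $\ell+\gamma<\limsup\bar R_t$ and $\gamma<(y-\ell)/(4mn)$.

Take times $T'\to\infty$ with $\bar R_{T'}\to\ell$, and let $T$ be the last time before $T'$ with $\bar R_T>\ell+\gamma$. Pass to a fluid limit along these $T$, with $T'/T$ converging in $[1,\infty]$. Then $Z(1)=\gamma$. Let $(\tau_0,\tau_1)$ be the maximal interval around 1 on which $Z>0$. There are two possibilities:
$$\tau_1<\infty\text{ and }Z(\tau_1)=0,\qquad\text{or}\qquad\tau_1=\infty\text{ and }Z(\tau)\le\gamma\tau\text{ for all }\tau\ge1.\tag{9}$$

On $(\tau_0,\tau_1)$, all $w_o>\ell$ by (8). Some good plan $h$ gains mass on $(\tau_0,1]$. By (6), at some time there its actions are all on top, and so have values above $\ell$. These values stay above $\ell$ until $\tau_1$, since (6) rules out a first time at which one equals $\ell$.

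**3. Near $\tau_1$, only bad plans gain mass.** Choose a quiet interval $I\subseteq(1,\tau_1)$ ending at $\tau_1$. We first find $\sigma\in I$ with all $w_o(\sigma)<y$.

If $\tau_1<\infty$, then (8) gives $w_o\to\ell$ as $\tau\uparrow\tau_1$. If $\tau_1=\infty$, an action with $q_{o,b}\ge y$ at a time in $[1,\tau]$ has $\nu_{o,b}\le\gamma\tau/(y-\ell)$ at that time. At almost every time with $w_o\ge y$, the masses of such actions at $o$ grow at total rate one. So the times in $[1,\tau]$ with some $w_o\ge y$ have measure at most $mn\gamma\tau/(y-\ell)\le\tau/4$. In both cases $\sigma$ exists.

As long as only bad plans gain mass after $\sigma$, all values $q_{o,b}$ are nonincreasing, by step 1. If a good plan then began to gain mass, it would do so while all $w_o<y$. By Lemma 4, $Z$ would increase at rate at least $y-\ell$ from some time until $\tau_1$, contrary to (9). Hence only bad plans gain mass on $[\sigma,\tau_1)$, and all values are nonincreasing there.

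**4. The actions of $h$ return to the top.** We have $w_o\to\ell$ as $\tau\uparrow\tau_1$. This was shown above for finite $\tau_1$. If $\tau_1=\infty$, then $Z$ is bounded by step 3, and some $\nu_{o,b}$ tends to infinity. That action has $q_{o,b}\to\ell$ by (8) and is on top at arbitrarily late times. Since $w_o$ is nonincreasing, it tends to $\ell$.

As $q_{o,h(o)}(\sigma)>\ell$, this value must change before $\tau_1$. By (6), $h(o)$ is on top at some time in $[\sigma,\tau_1)$. It stays there, because $w_o-q_{o,h(o)}$ is continuous and is locally nonincreasing wherever it is positive.

So on a final interval all actions of $h$ are on top, $\ell<w_o<y$ for all $o$, and no good plan gains mass. This contradicts Lemma 5.

**5. Conclusion.** We have shown that $\bar R_t\to\ell$. In every fluid limit, $Z\equiv0$, so all present actions have value $\ell$. If a plan with $v>\ell$ gained mass, Lemma 4 would make $Z$ increase. So none does, and $Z\equiv0$ then excludes plans with $v<\ell$.

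Every sequence of times has a subsequence with a fluid limit. Hence the rounds with $v(g_t)\ne\ell$ have density zero. So do the exploratory rounds, and the theorem follows with $L=\ell$. □

**Theorem 6** (Necessity)**.** *Under Assumption A, if $v$ is injective, the limit plan is almost surely weakly veto-ratifiable.*

*Proof.* Fix $g$ and put $L=v(g)$. Suppose that $v(h)>L$ and all departures of $h$ from $g$ are strictly tempting. We derive a contradiction almost surely on the event that the frequencies converge to $g$. On this event, $Q_t(o,g(o))\to L$, and $N_t(o,b)=o(t)$ for $b\ne g(o)$.

First let $m=1$. By (T1) and (T3), the action $h$ is played only $o(E_t)$ times while a third action leads. Its other plays have mean $v(h)+o(1)$ or $U(h,o,g)+o(1)$. So $\liminf Q_t(o,h)>L$, and $g$ eventually stops leading, a contradiction.

Now let $m>1$. Choose $\delta$ so that every plan other than $g$ is good or bad for $x=L-2\delta$ and $y=L+2\delta$.

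**1. Good plans lead only finitely often.** Otherwise there are infinitely many pairs $s<t$ such that $g$ leads at $s$, a good plan leads at $t$, and all leaders in between are bad. Then $t-s=o(t)$, so $[s,t)$ contains $o(E_t)$ exploratory rounds. Applying (1) with $r=V_s(o)$, together with (T1), gives $Q_t(o,b)\le L+o(1)$ for $b\ne g(o)$. Thus $V_t(o)\to L$ along these times.

The good leader departs from $g$ at an action with count $o(t)$, so (c) holds. Each large such $t$ is therefore an opportunity to which Lemma 2 applies with $k=0$.

Let $G_T$ be the event that, for all $t\ge T$, fewer than $\rho t/3$ rounds in $[t,t+\rho t)$ have a good leader. Convergence to $g$ implies $G_T$ for some $T$. On $G_T$, the conditional probability of $G_T$ given the history tends to one, by Lévy's zero-one law. But at the opportunities just found it is at most $1-c$. This proves the claim.

**2. For $b\ne g(o)$, we have $N_t(o,b)=O(t\varepsilon_t)$.** By step 1, all but finitely many non-exploratory plays of $b$ have a bad leader. Hence
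$$N_t(o,b)\,(Q_t(o,b)-L+\delta)\le O(E_t)-\tfrac\delta2N_t(o,b).$$
For large $t$, the left side is nonnegative whenever $b$ leads. Between such times the count grows only by exploration. So it is $O(E_t)=O(t\varepsilon_t)$.

**3. The departures of $h$ are often all close to the lead.** For a departure $(o,b)$, put
$$D_t=N_t(o,b)\,\big(Q_t(o,g(o))-Q_t(o,b)\big).$$
Playing $b$ changes $D_t$ by $Q_t(o,g(o))-R_t$. Playing $g(o)$ changes it by
$$\frac{N_t(o,b)}{N_t(o,g(o))+1}\,\big(R_t-Q_t(o,g(o))\big),$$
where the fraction is $O(\varepsilon_t)$ by step 2. Other actions leave it unchanged.

Let $t$ be large. If $D_t\le0$, then $\psi(D_{t+1})=\psi(D_t)=0$. If $D_t>0$, then $b$ does not lead and is played with probability $\varepsilon_t/n$. The increment of $D_t$ then has conditional second moment at most $\varepsilon_t$ and conditional mean $O(\varepsilon_t)$. If also $g_t=g$, this mean is
$$\frac{\varepsilon_t}n\big(L-U(b,o,g)\big)+o(\varepsilon_t)\le-\kappa\varepsilon_t,$$
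where the constant $\kappa>0$ can be taken the same for all departures.

Sum (7). The martingale part of $\psi(D_t)$ is $o(E_t)$ by (T1). The rounds with $g_t\ne g$ contribute $o(E_t)$ to the drift by (T3). Therefore
$$\kappa\sum_{s<t}\varepsilon_s\mathbf 1\{g_s=g,\ D_s\ge2K\}\le\frac{E_t}{2K}+o(E_t).$$
Take $K\ge m/\kappa$. Let $S$ be the set of rounds in which $g$ leads and $D_s<2K$ for every departure. Then $\sum_{s\in S,\,s<t}\varepsilon_s\ge(1/2-o(1))E_t$.

**4. The plan $h$ leads infinitely often.** Put $k=\lfloor2K/\delta\rfloor+1$. At a large $s\in S$, with conditional probability at least $\pi_s^k$, the next $k$ rounds play $h$ and pay at least $v(h)$. Then $h$ leads at $s+k$.

By step 3, $\sum_{s\in S,\,s<t}\pi_s^k$ is at least a constant times $\varepsilon_t^{mk-1}E_t=t^{1-o(1)}$. So the sum diverges on some residue class modulo $k$. Applying the conditional Borel–Cantelli lemma to each class shows that $h$ leads infinitely often, contradicting step 1. □

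**Theorem 7** (Sufficiency)**.** *In a noisy win/lose problem, the frequencies converge with positive probability to each strongly veto-ratifiable plan $g$.*

*Proof.* Put $L=v(g)$. Choose $\delta\in(0,L/4)$ so that:

- $U(b,o,g)\le L-4\delta$ for every non-tempting $(o,b)$;
- $v(h)\le L-4\delta$ for every $h\ne g$ made of tempting actions.

Every finite sequence of plans and rewards has positive probability. Condition on the following one, of length $t_0=nT$. The plan $g$ is played $T$ times, with $\lfloor LT\rfloor$ wins. Then $n-1$ plans, which between them use each other action once at each observation, are played $T$ times each, with no wins.

Choose $\theta$ small, then $\theta'$ much smaller, then $T$ large. Apply Kolmogorov's maximal inequality on dyadic ranges of $t$ and of $E_t$. With probability at least $1/2$, the following hold for all $t\ge t_0$, with counts and sums taken over $[t_0,t)$.

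- There are at most $\theta't$ exploratory rounds.
- For each plan, the $\xi_s$ over the non-exploratory rounds it leads sum to at most $\theta't$ in absolute value.
- For each $(o,b)$, the martingale part of $\sum_s\mathbf 1\{a_s(o)=b\ne g_s(o)\}(R_s-L+2\delta)$ is at most $\theta'E_t$.

On this event we prove by induction on $t\ge t_0$ that:

1. at most $\theta t$ rounds in $[t_0,t)$ have a leader other than $g$;
2. $Q_t(o,g(o))\ge L-\delta$ for all $o$;
3. $Q_t(o,b)\le L-2\delta$ for all non-tempting $(o,b)$.

These hold at $t_0$. If they hold at all times in $[t_0,t)$, every leader in that period consists of tempting actions.

Suppose $b\ne g(o)$ last led at $s\in[t_0,t)$, having led in $B$ non-exploratory rounds of $[t_0,s)$. Then (1) gives
$$0\le N_s(o,b)\,(Q_s(o,b)-L+\delta)\le-2\delta B+O(\theta't).\tag{10}$$
Summing over $(o,b)$ proves claim 1.

It follows that $N_t(o,g(o))\ge t/n-2\theta t$ and $N_t(o,g(o))(Q_t(o,g(o))-L)\ge-O(\theta t)$. This proves claim 2.

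A non-tempting action has been played only by exploration. In round $s$, the expected increment of $N(o,b)(Q(o,b)-L+2\delta)$ is at most $-\delta\varepsilon_s/n$ if $g$ leads, and at most $\varepsilon_s/n$ otherwise. By claim 1 and (T3),
$$N_t(o,b)\,(Q_t(o,b)-L+2\delta)\le-2\delta T-\frac\delta n(E_t-E_{t_0})+\frac{2\theta}nE_t+\theta'E_t .$$
Since $E_{t_0}\le nT$, this is negative, which proves claim 3.

So (10) holds for all time on this event. By (T1), its error term is almost surely $o(t)$. Hence the rounds not led by $g$ have density zero. □

**Corollary 8** (The possible limits)**.** *Consider a generic noisy win/lose problem, and assume (A1) if $m>1$. The frequencies converge almost surely to a plan. The plans that occur with positive probability are exactly the veto-ratifiable ones, and they include the plan that maximizes $v$.*

*Proof.* Combine Theorems 1, 6 and 7. The maximizer of $v$ is veto-ratifiable by definition. □

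In the following examples, $u$ is the probability of a win.

*Newcomb's problem.* Let $u(\text{one},p)=0.1+0.6\,p(\text{one})$ and $u(\text{two},p)=0.3+0.6\,p(\text{one})$. Two-boxing pays more at every $p$. Yet both plans are veto-ratifiable, so with positive probability the learner one-boxes with frequency one. On that event its strategies diverge, since $Q_t(\text{two})$ would tend to $0.9>v(\text{one})$ if two-boxing stopped leading.

*Death in Damascus.* Let $u(\text{stay},p)=0.9-0.7\,p(\text{stay})$ and $u(\text{flee},p)=0.9-0.8\,p(\text{flee})$. The strongly ratifiable strategy stays with probability $8/15$. Only staying is veto-ratifiable, so the learner almost surely stays with frequency one.

*Joint departures.* Take two observations and $A=\{0,1\}$, with $v(00)=0.5$, $v(10)=0.3$, $v(01)=0.2$ and $v(11)=0.7$. Suppose both single departures from $00$ are strictly tempting. Each is vetoed alone, but the pair is not. Under (A1), the limit is almost surely not $00$.

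Notes for generalization:

- The identity (8) needs all observations to share the same rounds and rewards. I have not treated observations that occur in only some runs, or more than once in a run.
- With several observations, (A1) is what lets the learner find joint departures. I have not determined the limits under faster schedules.
- The theorems do not cover softmax policies.

## Non-convergence of frequencies

When $v$ has ties, Theorem 1 still gives convergence of the average reward, but the frequencies can diverge. Take one observation, $A=\mathbb Z/3$, and bounded rewards with mean
$$u(b,p)=p(b-1)-d\,p(b+1),\qquad d>1 .$$
This is rock-paper-scissors against a copy of oneself, with a loss costing more than a win pays. Bell et al. [2] conjectured, with support from experiments, that ε-greedy frequencies do not converge in this loss-averse game.

**Theorem 9.** *Let $\varepsilon_t$ be a constant in $(0,1)$, or decrease to zero and satisfy (A1). Then in this problem the vector $N_t/t$ of action frequencies almost surely does not converge.*

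*Proof.* Put $\varepsilon=\lim\varepsilon_t$ and $\beta=(d-1)/3$. Work on the event that $N_t/t$ converges. Since $\varepsilon<1$, the frequencies of the leaders also converge, say to $z$.

We have $u(b,P_t)=(1-\varepsilon_t)u(b,g_t)-\beta\varepsilon_t$ and $u(b,b)=0$. Thus
$$P_t(b)\,u(b,P_t)=\varepsilon_t\big[(1-\varepsilon_t)u(b,g_t)/3-\beta P_t(b)\big].$$
Sum over the rounds. Using (T1), (T3) and $E_t\sim t\varepsilon_t=t^{1-o(1)}$, we obtain
$$\lambda_t(b):=\frac{Q_t(b)}{\varepsilon_t}+\beta=\frac{(1-\varepsilon)u(b,z)/3+o(1)}{N_t(b)/t}.\tag{11}$$
Let $S$ be the support of $z$. For $b\in S$, the sequence $\lambda_t(b)$ converges. Each such action leads infinitely often, so the limits share a common value $\lambda$.

Suppose $\lambda<0$, and let $W_t=\max_{b\in S}Q_t(b)$. When $b\in S$ leads, the expected increment of $W_t$ is at least that of $Q_t(b)$, namely
$$-\frac{P_t(b)\,\varepsilon_t\lambda_t(b)}{N_t(b)+1}\ge\frac{\kappa\varepsilon_t}{t}$$
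for some $\kappa>0$ and all large $t$. The other rounds have density zero. In them, $W_t$ moves only by exploration, with expected increment $O(\varepsilon_t/t)$.

The martingale increments of $W_t$ are $O(1/t)$, so their sum with weights $t^{1/3}$ converges by (T1). By summation by parts, their unweighted sum over $[T,2T)$ is $o(T^{-1/3})=o(\varepsilon_T)$. Hence $\liminf(W_{2T}-W_T)/\varepsilon_T>0$. This is impossible, because $W_t/\varepsilon_t$ converges and $\varepsilon_{2T}/\varepsilon_T\to1$.

So $\lambda\ge0$, and (11) gives $u(b,z)\ge0$ for all $b\in S$. But
$$\sum_bz_b\,u(b,z)=(1-d)(z_0z_1+z_1z_2+z_2z_0).$$
Therefore $z$ is concentrated on a single action $b$, and $\lambda=0$. Now $u(b+1,z)=1$, so (11) gives $\liminf\lambda_t(b+1)>0$. Then $b$ eventually stops leading, a contradiction. □

## References

[1] *Relation to ratifiability.* Note dated May 7, 2018.

[2] J. Bell, L. Linsefors, C. Oesterheld and J. Skalse. Reinforcement learning in Newcomblike environments. NeurIPS, 2021.

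[3] R. Jeffrey. *The Logic of Decision*, 2nd edition. University of Chicago Press, 1983.

[4] C. Claus and C. Boutilier. The dynamics of reinforcement learning in cooperative multiagent systems. AAAI, 1998.

[5] D. Krueger, T. Maharaj and J. Leike. Hidden incentives for auto-induced distributional shift. arXiv:2009.09153.

[6] M. Banchio and G. Mantegazza. Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

[7] C. Douglas, F. Provost and A. Sundararajan. The illusion of collusion. arXiv:2411.16574.

[8] A. Satpathy. Coarse learning in Markov decision problems. arXiv:2612.17088.

[9] J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Annals of Applied Probability* 5, 1995.

[10] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.
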